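# Asymptotically Sharp Relaxation Thresholds for Two Fixed Point Methods for Symmetric Positive Definite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether Noor's fixed point algorithm, with the usual triangular splitting and a scalar parameter $\omega$, converges on symmetric positive definite problems for $0<\omega<2$, as projected overrelaxation does. It does not, and no fixed $\omega>0$ works in all dimensions. For matrices of order $n$ with unit diagonal and eigenvalues in a fixed interval $[\alpha,\beta]$, $0\le\alpha<1<\beta$, the worst-case threshold for convergence is
$$\omega=\frac{2\sqrt\pi+o(1)}{(\beta-\alpha)\sqrt{\log n}},\qquad n\to\infty .$$
Below the threshold, convergence is global, and a nonlinear term with symmetric Jacobian is allowed if it preserves the eigenvalue bounds. For Bai's modulus-based SOR method for the linear problem, with parameter matrix $\omega^{-1}I$, the threshold has order $(\log n)^{-2/3}$, and we find its constant as well.

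## 1. INTRODUCTION

Complementarity problems with a symmetric positive definite matrix arise from quadratic programming, contact problems and free boundary problems, see Cottle, Pang and Stone [1]. Cryer [2] and Mangasarian [3] showed that projected successive overrelaxation (SOR) solves every such linear problem for every $0<\omega<2$. This extends the Ostrowski–Reich theorem for linear equations.

Noor [4] used the change of variables of van Bokhoven [5] to obtain a related algorithm, in which the triangular correction acts on the unprojected variable. He proved convergence under a spectral radius condition on the absolute values of the entries. In the linear case it has the same form as Ahn's condition [6] for projected SOR. The modulus-based SOR method of Bai [7] also applies its triangular part to the unprojected variable, and has a large literature, surveyed in [8]. The convergence theorems known to us for these two methods assume an $H$-matrix or a norm or spectral radius inequality for the splitting. The original modulus method converges for all symmetric positive definite matrices, see [5, 9], but it solves a system with the whole shifted matrix at each step.

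It is natural to ask what becomes of the Ostrowski–Reich theorem when the correction is left unprojected. We show that it fails for Noor's algorithm already when $n=3$ and $\omega=1$. For both methods it fails for every fixed parameter in large dimension, even on matrices with condition number arbitrarily near one. For a fixed spectral interval we then determine the admissible parameters up to a factor $1+o(1)$. The logarithm in the answer comes from triangular truncation. Oswald [10] showed that this logarithm affects the speed of linear SOR. Here it decides whether the method converges at all, and it enters with the exponents $1/2$ and $2/3$.

Section 2 contains the formulation and a known estimate for triangular truncation. The algorithms are put in a common form in Section 3. The convergence criteria and the matching counterexamples are proved in Section 4.

## 2. PRELIMINARIES AND FORMULATIONS

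We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and also use $\|\cdot\|$ for the spectral norm. Logarithms are natural. For a symmetric positive definite $M\in\mathbb R^{n\times n}$, the mildly nonlinear complementarity problem is to find $u$ with
$$u\ge0,\qquad F(u):=Mu+q+A(u)\ge0,\qquad (u,F(u))=0. \tag{2.1}$$
After a symmetric diagonal scaling we may assume that
$$M=I+L+L^T,$$
where $L$ is strictly lower triangular. For $0\le\alpha<1<\beta$, let $\mathcal M_n(\alpha,\beta)$ be the set of these positive definite matrices whose eigenvalues lie in $[\alpha,\beta]$. We use the following hypothesis, which holds when $A=0$ and $M\in\mathcal M_n(\alpha,\beta)$.

**(H)** The map $A$ is continuously differentiable, and the matrices $M+A'(u)$, $u\in\mathbb R^n$, are symmetric. Their eigenvalues lie in $[\alpha,\beta]$ and are bounded below by some $\alpha_0>0$.

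Under (H), $F$ is the gradient of a strongly convex function $f$. Problem (2.1) then has a unique solution $u^*$, the minimizer of $f$ on the nonnegative orthant.

Put $x^\pm=(|x|\pm x)/2$. For $\omega>0$, consider the normal map [11]
$$\Phi(x)=\omega F(x^+)-x^-=x-x^++\omega F(x^+). \tag{2.2}$$
Its only zero is $x^*=u^*-\omega F(u^*)$.

Let $u=x^+$. Since $(x^-,u-u^*)\le0$ and $(F(u^*),u-u^*)\ge0$, we have
$$\omega\alpha_0\|u-u^*\|^2\le\omega(F(u),u-u^*)\le(\Phi(x),u-u^*).$$
Together with (2.2) and the convexity of $f$, this gives
$$\|x-x^*\|\le C\|\Phi(x)\|,\qquad 0\le f(x^+)-f(u^*)\le C\|\Phi(x)\|^2, \tag{2.3}$$
with $C$ independent of $x$.

The next estimate goes back to Angelos, Cowen and Narayan [12] and Mathias [13]. We include a proof because its leading constant matters.

**Lemma 2.1.** *If $M\in\mathcal M_n(\alpha,\beta)$, then $\|L\|\le\dfrac{\beta-\alpha}{2\pi}(\log n+4)$.*

**Proof.** Let $H=M-\frac12(\alpha+\beta)I$, so that $\|H\|\le\frac12(\beta-\alpha)$. For $1\le r\le n$ put
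$$t_r=\frac{(2r-1)\pi}n,\qquad c_r=\frac1n\sum_{l=1}^ne^{-ilt_r},\qquad U_r=\operatorname{diag}(e^{ijt_r})_{j=1}^n.$$
The sum $\sum_rc_re^{ikt_r}$ equals $1$ for $0<k<n$ and $-1$ for $-n<k\le0$. Hence $2L=H+\sum_rc_rU_rHU_r^*$.

Now $|c_r|=1/(n\sin(t_r/2))$, and $1/\sin t\le1/t+1/(\pi-t)$ on $(0,\pi)$. Therefore
$$\sum_r|c_r|\le\frac4\pi\sum_{r=1}^n\frac1{2r-1}\le\frac2\pi(\log n+2),$$
and the result follows. ∎

## 3. ALGORITHMS

The first scheme is Algorithm 3.2 of Noor [4], with $L$ the strictly lower part of $M$ and with $A$ inside the braces, as in his fixed point equation (2.9). His parameters enter only through $\lambda\rho E/2$, which we take to be $\omega I$. Before scaling, this is $\omega$ times the inverse of the diagonal of $M$.

**Algorithm 3.1.** Given $x_0$ and $\omega>0$, compute
$$x_{k+1}=x_k^+-\omega\{Mx_k^++q+A(x_k^+)+L(x_{k+1}-x_k)\}. \tag{3.1}$$

The second scheme is the modulus-based SOR method [7] for $A=0$, with relaxation factor $\sigma$ and parameter matrix $\omega^{-1}I$.

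**Algorithm 3.2.** Given $x_0$, $\omega>0$ and $0<\sigma<2$, solve
$$\big((\omega^{-1}+\sigma^{-1})I+L\big)x_{k+1}=\big((\sigma^{-1}-1)I-L^T\big)x_k+(\omega^{-1}I-M)|x_k|-2q. \tag{3.2}$$

For this algorithm we put
$$\nu=\frac2\sigma-1>0,\qquad \Delta=\sqrt{\nu+\beta}-\sqrt{\nu+\alpha}.$$

Both schemes can be written as
$$B(x_{k+1}-x_k)=-\Phi(x_k),\qquad B=bI+\theta\omega L. \tag{3.3}$$
We shall also use
$$K=B-I,\qquad W=B+B^T-I=gI+\theta\omega M. \tag{3.4}$$
The scalars are as follows.

| | $b$ | $\theta$ | $g$ |
|---|---|---|---|
| Algorithm 3.1 | $1$ | $1$ | $1-\omega$ |
| Algorithm 3.2 | $(1+\omega/\sigma)/2$ | $1/2$ | $\omega\nu/2$ |

**Special Cases**

For $\sigma=1$, Algorithm 3.2 is the modulus-based Gauss–Seidel method. If $A=0$ and the iterates stay positive, Algorithm 3.1 is linear SOR. Projected SOR is obtained from (3.1) by replacing $L(x_{k+1}-x_k)$ with $L(x_{k+1}^+-x_k^+)$. All the failures of Algorithm 3.1 for $0<\omega<2$ found below are due to this one difference.

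## 4. CONVERGENCE ANALYSIS

**Definition 4.1.** An algorithm is *convergent* for $M$ and $A$ if $x_k\to x^*$ at a geometric rate for every $q$ and every $x_0$. It *fails* for $M$ if, for $A=0$ and some $q$, there are starting points arbitrarily near $x^*$ whose iterates do not converge.

We begin with sufficient conditions. Put $u_k=x_k^+$, $d_k=x_{k+1}-x_k$ and $p_k=u_{k+1}-u_k$. Under (H), we have $F(u_{k+1})-F(u_k)=\bar M_kp_k$, where the averaged Jacobian $\bar M_k$ is symmetric with eigenvalues in $[\alpha,\beta]$. By (2.2) and (3.3),
$$Bd_{k+1}=Kd_k+(I-\omega\bar M_k)p_k. \tag{4.1}$$

To prove convergence it is enough to show that
$$\sum_{k\ge0}\|d_k\|^2\le C\|\Phi(x_0)\|^2 \tag{4.2}$$
with $C$ independent of $x_0$. Indeed, restarting at $x_j$ shows that the tails $s_j=\sum_{k\ge j}\|\Phi(x_k)\|^2$ satisfy $s_j\le C\|B\|^2(s_j-s_{j+1})$. They therefore decay geometrically, and (2.3) applies.

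The merit function in the next lemma is of the type used by Ouyang and Milzarek [14] for normal maps.

**Lemma 4.1.** *Assume (H), $3\omega\beta<1$ and $c\in[\alpha,\beta]$. Let*
$$V(x)=2\omega(1-\omega c)f(x^+)+\|\Phi(x)\|^2 .$$
*Then $V(x_k)-V(x_{k+1})\ge Q_k(d_k,p_k)$, where*
$$Q_k(d,p)=(Wd,d)+2\omega\big(Kd,(\bar M_k-cI)p\big)+(1-3\omega\beta)\|p\|^2. \tag{4.3}$$

**Proof.** We omit the index on $d,p,\bar M$. By (2.2) and (3.3),
$$\omega F(u_k)=-Kd-p+x_{k+1}^-.$$
Also $(x_{k+1}^-,p)=-(x_{k+1}^-,u_k)\le0$. Hence
$$2\omega\big(f(u_{k+1})-f(u_k)\big)\le2\omega(F(u_k),p)+\omega\beta\|p\|^2\le-2(Kd,p)-(2-\omega\beta)\|p\|^2 .$$
Next, $\|Kd\|^2-\|Bd\|^2=-(Wd,d)$ and $\|I-\omega\bar M\|\le1$. So (4.1) gives
$$\|\Phi(x_{k+1})\|^2-\|\Phi(x_k)\|^2\le-(Wd,d)+2\big(Kd,(I-\omega\bar M)p\big)+\|p\|^2 .$$
Multiply the first estimate by $1-\omega c$ and add the second. Since $(1-\omega c)(2-\omega\beta)-1\ge1-3\omega\beta$, the lemma follows. ∎

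The norm of $L$ affects (4.3) only through the middle term, where it is multiplied by $\omega^2$. This allows $\omega\|L\|$ to be large.

**Theorem 4.1.** *Assume (H). Algorithm 3.1 is convergent if $3\omega\beta<1$ and*
$$\omega^2(\beta-\alpha)\|L\|<2\sqrt{(1-\omega)(1-3\omega\beta)}. \tag{4.4}$$

**Proof.** Take $c=(\alpha+\beta)/2$. Since $K=\omega L$, (3.4) gives
$$Q_k(d,p)\ge(1-\omega)\|d\|^2-\omega^2(\beta-\alpha)\|L\|\,\|d\|\,\|p\|+(1-3\omega\beta)\|p\|^2 .$$
By (4.4), this is at least a fixed positive multiple of $\|d\|^2$. By (2.3),
$$0\le V(x)-V(x^*)\le C\|\Phi(x)\|^2. \tag{4.5}$$
Summing the inequality of Lemma 4.1 now gives (4.2). ∎

For Algorithm 3.2 the matrix $W$ is small, and estimating each step separately loses a constant factor. We therefore sum first and use Parseval's identity, as in the frequency domain method of stability theory [15].

**Theorem 4.2.** *Let $A=0$ and $0<\varepsilon<1$. There is $\omega_0>0$, depending only on $\alpha,\beta,\sigma,\varepsilon$, such that Algorithm 3.2 is convergent for $M\in\mathcal M_n(\alpha,\beta)$ whenever*
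$$\omega\le\omega_0\qquad\text{and}\qquad\omega^{3/2}\Delta\|L\|\le(1-\varepsilon)\sqrt2. \tag{4.6}$$

**Proof.** Take $c=\sqrt{(\nu+\alpha)(\nu+\beta)}-\nu$, and put $H=M-cI$ and $Z=I-\omega M$. The form (4.3) does not depend on $k$. We extend it to complex vectors as
$$Q(d,p)=(Wd,d)+2\omega\operatorname{Re}(HKd,p)+(1-3\omega\beta)\|p\|^2.$$
The convex function $(\mu-c)^2-\Delta^2(\nu+\mu)$ vanishes at $\mu=\alpha$ and $\mu=\beta$. Since $W=\frac\omega2(\nu I+M)$, it follows that
$$\|Hd\|\le\Delta\sqrt{2/\omega}\;a,\qquad\|d\|\le\sqrt{2/(\omega\nu)}\;a,\qquad\text{where }a=(Wd,d)^{1/2}. \tag{4.7}$$
By (4.6),
$$\Delta\sqrt{2\omega}\,\|B\|\le1-\varepsilon+O(\sqrt\omega). \tag{4.8}$$
In this proof the constants in $O(\cdot)$ depend only on $\alpha,\beta,\sigma$.

We claim that, for small $\omega$, we have $Q(d,p)>0$ whenever $(d,p)\ne(0,0)$ and
$$(zB-K)d=Zp\quad\text{for some }|z|=1. \tag{4.9}$$

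If $\|p\|\ge\omega^{1/4}\|d\|$, then (4.8) shows that the middle term of $Q$ is $O(\omega^{1/4})\|p\|^2$, and the claim holds.

Suppose that $\|p\|<\omega^{1/4}\|d\|$. Equation (4.9) reads $(1-z)Bd=d-Zp$, and $\|d-Zp\|\ge(1-\omega^{1/4})\|d\|>0$. Thus
$$Bd=t(d-Zp)$$
for a scalar $t$ with $|t|\le\|B\|/(1-\omega^{1/4})$. Then $HKd=tHd-tHZp-Hd$, so (4.7) and (4.8) give
$$\omega\|HKd\|\le\big(1-\varepsilon+O(\omega^{1/4})\big)a.$$
For small $\omega$ we obtain
$$Q(d,p)\ge a^2-2(1-\varepsilon/2)a\|p\|+(1-3\omega\beta)\|p\|^2>0.$$
This proves the claim.

By the claim and the compactness of the set $|z|=1$, $\|d\|^2+\|p\|^2=1$, there are $C_1,C_2>0$ such that
$$\|d\|^2\le C_1Q(d,p)+C_2\|(zB-K)d-Zp\|^2 \tag{4.10}$$
for all complex $d,p$ and all $|z|=1$.

Fix an integer $N$. Let $\tilde p_k=p_k$ for $k<N$ and $\tilde p_k=0$ for $k\ge N$. Define $\tilde d_0=d_0$ and $B\tilde d_{k+1}=K\tilde d_k+Z\tilde p_k$. By (4.1), $\tilde d_k=d_k$ for $k\le N$. For $k\ge N$,
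$$Q(\tilde d_k,0)=(W\tilde d_k,\tilde d_k)=\|B\tilde d_k\|^2-\|B\tilde d_{k+1}\|^2 .$$
Hence $(\tilde d_k)$ is square summable, and these terms sum to at most $\|\Phi(x_N)\|^2$. By Lemma 4.1,
$$\sum_{k\ge0}Q(\tilde d_k,\tilde p_k)\le V(x_0)-V(x_N)+\|\Phi(x_N)\|^2\le V(x_0)-V(x^*).$$

The transforms $\hat d=\sum\tilde d_kz^{-k}$ and $\hat p=\sum\tilde p_kz^{-k}$ satisfy $(zB-K)\hat d-Z\hat p=zBd_0$. Integrating (4.10) over the unit circle, we get
$$\sum_{k\le N}\|d_k\|^2\le C_1\big(V(x_0)-V(x^*)\big)+C_2\|\Phi(x_0)\|^2 .$$
Letting $N\to\infty$ and using (4.5) gives (4.2). ∎

We next show that these criteria are asymptotically best possible. It is convenient to allow Hermitian matrices $M=I+L+L^*$, with $B$ still given by (3.3). For a diagonal matrix $P$ with diagonal entries $0$ or $1$, consider the equation
$$(z-1)Bx+\omega MPx+(I-P)x=0. \tag{4.11}$$
It says that $Tx=zx$, where $T=I-B^{-1}(\omega MP+I-P)$.

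**Lemma 4.2.** *Let $M$ be Hermitian positive definite of order $r$, with unit diagonal and eigenvalues in $[\alpha,\beta]$. Suppose that (4.11) holds with $x\ne0$ and $|z|=1$. Then the algorithm fails for some matrix in $\mathcal M_n(\alpha,\beta)$ for every $n\ge2r$. If $M$ is real, it fails for $M$ itself, and $n\ge r$ suffices.*

**Proof.** Suppose first that $M$ is real. Let $x^*$ have entries $2P_{jj}-1$, and choose $q$ so that $\Phi(x^*)=0$. Near $x^*$ the iteration is exactly $x^*+e\mapsto x^*+Te$.

One of $e=\operatorname{Re}x$ and $e=\operatorname{Im}x$ has a bounded orbit $T^ke$ that does not tend to zero. For small $t>0$, the sequence $x^*+tT^ke$ is therefore a sequence of iterates. It does not converge, since its only possible limit is $x^*$.

If $M$ is complex, replace each entry $s+it$ of $M$ and $P$ by the block $\begin{pmatrix}s&-t\\t&s\end{pmatrix}$. This preserves the unit diagonal, the triangular splitting, the spectrum of $M$ and the eigenvalue $z$ of $T$. Larger orders are obtained by adjoining an identity block. ∎

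The following lemma reduces the construction to a model of order two, in which $L$ need not be triangular. We start from an approximate eigenvector of a Toeplitz matrix. For nonnormal matrices, such a vector need not indicate a nearby eigenvalue, see [16]. We therefore make it exact by a small change of $M$.

**Lemma 4.3.** *Fix $\alpha<\alpha_1<1<\beta_1<\beta$ and $0<\kappa<(\beta_1-\alpha_1)/(2\pi)$. The following holds for all sufficiently large $n$, uniformly in $\omega>0$.*

*Let $M_0$ be a Hermitian $2\times2$ matrix with eigenvalues in $[\alpha_1,\beta_1]$, and let $J_0$ be skew-Hermitian with $\|J_0\|\le\kappa\log n$. Put $L_0=\frac12(M_0-I)+J_0$ and $P_0=\operatorname{diag}(1,0)$. Suppose that*
$$(z-1)(bI+\theta\omega L_0)\xi+\omega M_0P_0\xi+(I-P_0)\xi=0, \tag{4.12}$$
*where $\|\xi\|=|z|=1$ and each of $|\xi_1|,|\xi_2|,|z-1|$ is at least $1/\log n$. Then the algorithm fails for some matrix in $\mathcal M_n(\alpha,\beta)$.*

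**Proof.** *Step 1: a block Toeplitz matrix.* Let $c=(\alpha_1+\beta_1)/2$. Fix $t_1\in(0,\pi)$ so small that $c'=(\pi-t_1c)/(\pi-t_1)$ lies in $[\alpha_1,\beta_1]$. Put
$$N=3\lfloor n/12\rfloor,\qquad t_0=\frac{(\log n)^{14}}N,\qquad\ell=\log\frac{\sin(t_1/2)}{\sin(t_0/2)},\qquad Y=\frac\pi\ell J_0 .$$
Since $\ell\sim\log n$, we have $\|Y\|\le(\beta_1-\alpha_1)/2$ for large $n$. The Hermitian symbol
$$G(t)=\begin{cases}M_0,&|t|\le t_0,\\ cI+i\operatorname{sgn}(t)Y,&t_0<|t|\le t_1,\\ c'I,&t_1<|t|\le\pi\end{cases}$$
thus has its eigenvalues in $[\alpha_1,\beta_1]$. Its Fourier coefficients $G_k=\frac1{2\pi}\int_{-\pi}^{\pi} G(t)e^{-ikt}dt$ are $G_0=I+O(t_0)$ and, for $k\ne0$,
$$G_k=\frac{(M_0-cI)\sin kt_0+(c-c')I\sin kt_1+Y(\cos kt_0-\cos kt_1)}{\pi k}.$$
The Hermitian matrix $(G_{j-k})_{j,k=1}^N$ also has its eigenvalues in $[\alpha_1,\beta_1]$. Let $M_1$ be obtained from it by replacing the diagonal blocks with $I$. This is a change of norm $O(t_0)$.

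*Step 2: an approximate eigenvector.* Put $S_j=\sum_{k\ge j}G_k$. For $0<t<\pi$,
$$\sum_{k\ge1}\frac{\sin kt}k=\frac{\pi-t}2,\qquad\sum_{k\ge1}\frac{\cos kt}k=-\log\Big(2\sin\frac t2\Big).$$
Since $(c-c')(\pi-t_1)=\pi(c-1)$, these formulas give $S_1=L_0+O(t_0)$.

Summation by parts gives $\|S_j\|=O(1/(jt_0))$. Using this at $j=N$, together with $\|G_k\|=O(1/k)$, we also get $\|S_j\|=O(\log n)$ for $j\le N$. Splitting the sum at $j=1/t_0$ yields
$$\frac1N\sum_{j=1}^N\|S_j\|^2=O\Big(\frac{\log^2n}{Nt_0}\Big)=O\big((\log n)^{-12}\big). \tag{4.13}$$

Let $x=N^{-1/2}(\xi,\dots,\xi)$ and $P=\operatorname{diag}(P_0,\dots,P_0)$. In block row $j$ of $M_1$, the blocks to the left of the diagonal sum to $S_1-S_j$. Those to the right sum to $(S_1-S_{N+1-j})^*$. Write the left side of (4.11) for $M_1$ as $\omega r$. Since $M_0=I+L_0+L_0^*$, equations (4.12) and (4.13) give
$$\|r\|=O\big((\log n)^{-6}\big),$$
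uniformly in $\omega$.

*Step 3: removal of the residual.* Put $u=Px$ and $w=\theta(z-1)x+u$, so that $\|u\|\le1$ and $\|w\|\le3$. If $X$ is strictly lower triangular, adding $X+X^*$ to $M_1$ changes $r$ into
$$r+Xw+X^*u .$$
Divide the blocks into three consecutive groups of equal size. Let $u_3$ be the part of $u$ in the third group. Let $y_1,y_2$ be the parts of $(I-P)x$ in the first and second groups. Each of these vectors has norm at least $1/(\sqrt3\log n)$, and
$$y_j^*u=0,\qquad y_j^*w=\theta(z-1)\|y_j\|^2\qquad(j=1,2).$$

We make three corrections in turn. Each is strictly lower triangular because of the order of the groups.

1. Let $a$ be the part of $r$ in the first two groups, and take $X_1=-u_3a^*/\|u_3\|^2$. Then $X_1^*u=-a$, so the new residual $r'$ is supported in the third group.
2. Take $X_2=-r'y_2^*/(y_2^*w)$. Then $X_2w=-r'$, and the new residual $r''=X_2^*u$ is a multiple of $y_2$.
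3. Take $X_3=-r''y_1^*/(y_1^*w)$. Then $X_3w=-r''$ and $X_3^*u=0$, so the residual is now zero.

The norms of $X_1,X_2,X_3$ are $O(\|r\|\log n)$, $O(\|r\|\log^3n)$ and $O(\|r\|\log^5n)$, respectively. The total change in $M_1$ is therefore $O(1/\log n)$. For large $n$, the corrected matrix has unit diagonal, has its eigenvalues in $(\alpha,\beta)$, and satisfies (4.11). Its order is $2N\le n/2$, so Lemma 4.2 applies. ∎

We can now prove the main result.

**Theorem 4.3.** *Fix $0\le\alpha<1<\beta$, $0<\sigma<2$ and $0<\varepsilon<1$. Define*
$$\omega_n=2\left(\frac{\pi}{(\beta-\alpha)^2\log n}\right)^{1/2}\quad\text{for Algorithm 3.1},$$
$$\omega_n=2\left(\frac{\pi}{(\beta-\alpha)\Delta\log n}\right)^{2/3}\quad\text{for Algorithm 3.2}.$$
*For each algorithm and all sufficiently large $n$, the following hold.*

*(i) If $0<\omega\le(1-\varepsilon)\omega_n$, the algorithm is convergent for every $M\in\mathcal M_n(\alpha,\beta)$ with $A=0$. For Algorithm 3.1, any $A$ satisfying (H) is allowed.*

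*(ii) For every $\omega\ge(1+\varepsilon)\omega_n$, the algorithm fails for some $M\in\mathcal M_n(\alpha,\beta)$.*

**Proof.** Put $j_n=(\beta-\alpha)\log n/(2\pi)$. The two definitions of $\omega_n$ say, respectively, that
$$\omega_n^2(\beta-\alpha)j_n=2,\qquad\omega_n^{3/2}\Delta j_n=\sqrt2. \tag{4.14}$$
By Lemma 2.1, $\|L\|\le(1+o(1))j_n$. Since $\omega_n\to0$, part (i) follows from Theorems 4.1 and 4.2.

For (ii), we construct the data of Lemma 4.3. Let $\alpha_1,\beta_1$ be close to $\alpha,\beta$, as specified below. For $\mu_2\in(\alpha_1,\beta_1)$, put
$$\mu_1=\alpha_1+\beta_1-\mu_2,\qquad\gamma=\sqrt{(\mu_2-\alpha_1)(\beta_1-\mu_2)},\qquad M_0=\begin{pmatrix}\mu_1&-i\gamma\\i\gamma&\mu_2\end{pmatrix}.$$
The eigenvalues of $M_0$ are $\alpha_1$ and $\beta_1$. Let $\xi$ be a unit vector with positive entries, and put
$$v=\omega M_0P_0\xi+(I-P_0)\xi=(\omega\mu_1\xi_1,\ \xi_2+i\omega\gamma\xi_1)^T .$$
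For real $\tau$, define $z$ by $1/(z-1)=-\frac12+i\tau$. Then $|z|=1$. Since $2b=1+g+\theta\omega$, equation (4.12) becomes
$$\theta\omega J_0\xi=\zeta,\qquad\zeta:=-\tfrac12\big((1+g)I+\theta\omega M_0\big)\xi+\big(\tfrac12-i\tau\big)v .$$
A direct computation shows that $\operatorname{Re}\xi^*\zeta=0$ when
$$\tau=\frac{g+\xi_1^2+\theta\omega\mu_2\xi_2^2-(1-\theta)\omega\mu_1\xi_1^2}{2\omega\gamma\xi_1\xi_2}. \tag{4.15}$$

We choose this $\tau$. Then $\xi^*(-i\zeta)$ is real, so there is a Hermitian unitary matrix $R$, either a Householder reflection or the identity, with $\|\zeta\|R\xi=-i\zeta$. The skew-Hermitian matrix $J_0=i\|\zeta\|R/(\theta\omega)$ solves (4.12). Since $\|v\|\le\xi_2+\omega\beta$,
$$\|J_0\|\le\frac{|\tau|(\xi_2+\omega\beta)}{\theta\omega}+O(1+\omega^{-1}). \tag{4.16}$$
It remains to choose $\mu_2$ and $\xi$. The constants below do not depend on $n$ or $\omega$.

*Algorithm 3.1.* Take $\mu_2=(\alpha_1+\beta_1)/2$, so that $\gamma=(\beta_1-\alpha_1)/2$, and take $\xi$ fixed. The numerator of (4.15) is $1+\xi_1^2+O(\omega)$. Hence $|\tau|\le1/(\omega\gamma\xi_1\xi_2)+O(1)$, and
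$$\|J_0\|\le\frac2{(\beta_1-\alpha_1)\xi_1\omega^2}+O(1+\omega^{-1}).$$
For $\omega\ge(1+\varepsilon)\omega_n$, (4.14) gives
$$\|J_0\|\le\frac{\beta-\alpha}{(\beta_1-\alpha_1)\xi_1(1+\varepsilon)^2}\,j_n+O(\sqrt{\log n}).$$
Fix $\alpha_1,\beta_1,\xi_1$ sufficiently close to $\alpha,\beta,1$. For large $n$ the right side is then at most $\kappa\log n$, with a fixed $\kappa<(\beta_1-\alpha_1)/(2\pi)$. Also $1/|z-1|=O(\sqrt{\log n})$. So Lemma 4.3 applies.

*Algorithm 3.2.* Put $\Delta_1=\sqrt{\nu+\beta_1}-\sqrt{\nu+\alpha_1}$, and take
$$\mu_2=\sqrt{(\nu+\alpha_1)(\nu+\beta_1)}-\nu,\qquad\xi_1^2=\tfrac12\min\{\omega(\nu+\mu_2),1\}.$$
Then $\gamma=\Delta_1\sqrt{\nu+\mu_2}$.

If $\omega(\nu+\mu_2)>1$, both $\tau$ and $\|J_0\|$ are $O(1)$. Otherwise the numerator of (4.15) is $2\xi_1^2(1+O(\omega))$, and therefore
$$\tau=\frac{1+O(\omega)}{\Delta_1\sqrt{2\omega}},\qquad\|J_0\|\le\frac{\sqrt2}{\Delta_1\omega^{3/2}}+O(\omega^{-1}).$$
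In both cases, for $\omega\ge(1+\varepsilon)\omega_n$, (4.14) gives
$$\|J_0\|\le\frac{\Delta}{\Delta_1(1+\varepsilon)^{3/2}}\,j_n+O\big((\log n)^{2/3}\big).$$
Moreover $1/\xi_1$, $1/\xi_2$ and $1/|z-1|$ are $O((\log n)^{1/3})$. With $\alpha_1,\beta_1$ sufficiently close to $\alpha,\beta$, Lemma 4.3 applies again. ∎

Without a fixed bound on the spectrum, the admissible range for Algorithm 3.1 is much smaller.

**Theorem 4.4.** *Let $A=0$ and $n\ge2$. If $0<\omega\le1/(4n)$, Algorithm 3.1 is convergent for every symmetric positive definite matrix of order $n$ with unit diagonal. For all sufficiently large $n$ and every $\omega\ge7/n$, it fails for some such matrix.*

**Proof.** These matrices belong to $\mathcal M_n(0,n)$ and satisfy $\|L\|\le n$. The first assertion therefore follows from Theorem 4.1.

For the second, let $\mathbf 1$ be the vector of $k+l$ ones, and let $P$ select the last $l$ coordinates. Consider (4.11) for $M=\mathbf 1\mathbf 1^T$ and $B=I+\theta\omega L$. We claim that every root $z\ne0,1$ of
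$$\theta(z-1)+\big(1-(1-\theta\omega)^l\big)\Big(1-\theta\omega+\frac{\theta\omega}z\Big)^k=0 \tag{4.17}$$
is an eigenvalue of $T$.

To see this, put $\eta_0=1$ and define
$$x_j=\begin{cases}-\omega\eta_{j-1}/z,&j\le k,\\-\omega\eta_{j-1}/(z-1),&j>k,\end{cases}\qquad\eta_j=\eta_{j-1}+\theta(z-1)x_j .$$
Then $\eta_k=(1-\theta\omega+\theta\omega/z)^k$ and $\eta_{k+l}=(1-\theta\omega)^l\eta_k$. Thus (4.17) says that $\sum_{j>k}x_j=1$. Row $j$ of (4.11) then reduces to the definition of $x_j$, which proves the claim.

Now let $\theta=1$. Define $s$ by $1-e^{-s}=e^{\pi/6}/3$, so that $0<s<1$. Take $k=\lfloor5\pi/(3\omega)\rfloor$ and $l=\lfloor s/\omega\rfloor$. Then $k+l<7/\omega\le n$. As $\omega\to0$, the left side of (4.17) tends, locally uniformly for $z\ne0$, to
$$z-1+\tfrac13e^{\pi/6}\exp\Big(-\frac{5\pi}3\Big(1-\frac1z\Big)\Big).$$
This function vanishes at $z=1+i/3$. By Hurwitz's theorem, there is $\bar\omega\in(0,1)$ such that $T$ has spectral radius greater than one whenever $\omega\le\bar\omega$.

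For $M=I$, the spectral radius of $T$ is $1-\omega$. Hence it equals one for some positive definite matrix
$$M=(1-t)I+t\mathbf 1\mathbf 1^T,\qquad0<t<1, \tag{4.18}$$
and Lemma 4.2 applies. For large $n$, the values $\omega>\bar\omega$ are covered by Theorem 4.3(ii). ∎

At the Gauss–Seidel parameter values, failure occurs in very small dimension.

**Example 4.1.** Apply Algorithm 3.1 with $\omega=1$ to the diagonal scaling of
$$\begin{pmatrix}4&3&4\\3&4&4\\4&4&6\end{pmatrix},$$
whose leading minors are $4,7,10$. For $P=\operatorname{diag}(0,0,1)$, the matrix $T$ in the unscaled variables is
$$\begin{pmatrix}0&0&-1\\3/4&0&-1/4\\1/6&2/3&5/6\end{pmatrix}.$$
Its eigenvalues are $-1/2$ and $(2\pm i\sqrt5)/3$, so the algorithm fails by Lemma 4.2. The order three is minimal for $\omega=1$. Indeed, for $n=2$ the spectral radius of $(I-|L|)^{-1}|L^T|$ is $M_{12}^2<1$, which is Noor's sufficient condition [4, Theorem 4.2].

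**Example 4.2.** For Algorithm 3.2 with $\sigma=\omega=1$, we have $B=I+L/2$. With $k=l=2$, equation (4.17) becomes
$$z^3-\tfrac58z^2+\tfrac34z+\tfrac38=0 .$$
One root lies in $(-3/8,0)$, so the product of the other two exceeds one. Since $T=0$ for $M=I$, the continuity argument above shows that the method fails for a matrix (4.18) of order four.

## 5. CONCLUSION

Leaving the triangular correction unprojected removes the dimension-free range of convergence that projected SOR has on symmetric positive definite problems. For a fixed spectral interval, the worst-case range has length of order $(\log n)^{-1/2}$ for Noor's algorithm and $(\log n)^{-2/3}$ for modulus-based SOR, with the constants of Theorem 4.3. Without a spectral bound, it has length of order $1/n$ for Noor's algorithm.

These are worst-case statements for a scalar parameter and a prescribed ordering, and the matrices constructed in Theorem 4.3 are dense. For an individual matrix, Theorems 4.1 and 4.2 involve the dimension only through $\|L\|$. Oswald and Zhou [17] proved that a symmetric permutation always achieves $\|L\|\le C\|M\|$ with an absolute constant $C$. A suitable reordering therefore restores a range that is independent of $n$ for fixed $\alpha,\beta,\sigma$. We have not treated nonlinear terms with nonsymmetric Jacobian, and we have not found the best constant in Theorem 4.4.
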